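# On the Price of Non-Adaptive Storage Control under Multiple Demand Charges

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yu, Qin and Rajagopal showed that a battery schedule fixed in advance minimizes a single demand charge when forecast errors are i.i.d. We determine how much such a schedule can lose when the bill contains several demand charges. Each action is chosen before that period's demand is seen, and no charge is negative. We first consider consecutive billing cycles of $n$ periods with a common rate, i.i.d. errors, and lossless storage that can flatten the forecast. The best fixed schedule then costs at most $(3n-1)/(2n)$ times as much as the best adaptive policy, and this constant is sharp as the number of cycles grows. For bounded errors and sufficiently large storage and base load, we obtain the optimal policy in closed form. We then allow independent errors and $m$ demand charges. The worst-case ratio is exactly $(2m-1)/(m-4^{-m})$ for arbitrary billing windows and exactly $(2m+2)/(m+2)$ for consecutive ones. These two upper bounds hold under any deterministic storage constraints. For i.i.d. errors and arbitrary windows, the worst-case ratio is still at least $2m/(m+1)$.**

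## I. Introduction

A demand charge bills a customer for the largest load drawn during a window of time, and reducing it is a major use of behind-the-meter storage. Because the charge is a maximum, the controller's state includes the peak reached so far. Dynamic programming methods for such problems are developed in [2], [3], [4], and online algorithms with competitive guarantees in [5].

Yu, Qin and Rajagopal [1] found a setting in which this state can be ignored. With a lossless battery, i.i.d. forecast errors and one demand charge, a schedule computed offline is optimal among all policies. They also showed that if the demand itself is i.i.d., a battery that must return to its initial level cannot lower the expected bill.

A customer rarely faces only one demand charge. The charge recurs in every billing cycle, and time-of-use tariffs apply separate charges to different hours. This gives feedback something to exploit. After an unlucky peak in one window, the battery can charge in that window at no additional cost and release the energy in another.

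We quantify this effect by the worst-case ratio between the expected demand charges of the best schedule and of the best policy. Our contributions are as follows.

(i) We keep the errors and the battery of [1], assume that the battery can flatten the forecast, and let the bill recur. The problem then decomposes into newsvendor problems, and we find the sharp ratio. In particular, storage can save a fraction arbitrarily close to one third of the demand charges of an i.i.d. load, but never more.

(ii) For independent errors we find the exact ratio for every number $m$ of demand charges. For arbitrary windows it is
$$\gamma_m:=\frac{2m-1}{m-4^{-m}},$$
so that $\gamma_2=48/31$ and $\gamma_3=320/191$.

(iii) We show that identical error distributions help little when there are many windows: the ratio is still $2-\Theta(1/m)$.

| Errors | Tariff | Worst-case ratio | Source |
|---|---|---|---|
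| i.i.d. | one charge on the whole horizon | $1$ | [1] |
| i.i.d. | any number of $n$-period cycles; common rate; adequate storage | $\frac{3n-1}{2n}$ | Theorem 2 |
| independent | $m$ consecutive windows | $\frac{2m+2}{m+2}$ | Theorems 3, 4 |
| independent | $m$ arbitrary windows | $\gamma_m$ | Theorems 3, 4 |
| i.i.d. | $m$ arbitrary windows | between $\frac{2m}{m+1}$ and $\gamma_m$ | Theorems 3, 5 |

After [1], the closest work on storage is that of Flamm *et al.* [6], who design and simulate a predictive controller whose horizon can span several billing cycles. They do not bound the loss of a fixed schedule.

Our ratio is an adaptivity gap in the sense of Dean, Goemans and Vondrák [7]. For stochastic *maximization* of monotone submodular functions the gap is $2$, and the proofs use induction on decision trees [8], [9]. We borrow that style of induction and combine it with a special function, as in Burkholder's method [10]. An upper bound of $2$ for our problem already follows from the classical comparison of maxima of tangent sequences [11], by running a policy on an independent copy of the demand. We sharpen this bound for every $m$ and show that it cannot be improved uniformly in $m$, even for i.i.d. errors.

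### A. Organization

Section II states the model. Section III treats repeated billing cycles with i.i.d. errors. Section IV proves the upper bounds for independent errors, and Section V constructs the worst-case examples. Section VI concludes.

### B. Notation

Periods are indexed by $t\in\mathcal T:=\{1,\dots,T\}$. Vectors are bold, and $\mathbf 1$ is the all-one vector. We write $x\vee y=\max(x,y)$ and $x^+=x\vee0$, applied to vectors componentwise. The indicator of an event $E$ is $\mathbb I\{E\}$.

## II. Problem Formulation

The net demand is $d_t=\widehat d_t+\epsilon_t$, where the forecast $\widehat d_t$ is known and the errors $\epsilon_t$ are independent, integrable and of mean zero. As in [1], net demand may be negative.

The *ideal storage* of [1] obeys
$$b_{t+1}=b_t+u_t,\qquad 0\le b_t\le B,\qquad b_{T+1}=b_1, \tag{1}$$
with $b_1$ given. We write $\mathcal U$ for the set of feasible action sequences $\mathbf u$, called *schedules*. Section IV allows any nonempty set $\mathcal U\subseteq\mathbb R^T$. Elsewhere the storage is ideal.

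A tariff consists of nonempty windows $W_1,\dots,W_m\subseteq\mathcal T$, which may overlap, and rates $q_1,\dots,q_m>0$. The cost is
$$C(\mathbf u,\mathbf d):=\sum_{j=1}^m q_j\max_{t\in W_j}(d_t+u_t)^+ . \tag{2}$$
A flat energy charge is the same for all schedules satisfying (1), so we omit it. The positive part ensures that a demand charge is never a credit. It amounts to starting the running maximum of [1] at zero, which does not change the optimal schedule there [1, Lemma 3]. The windows are *consecutive* if every period of $W_j$ precedes every period of $W_{j+1}$.

A *policy* chooses $u_t$ from $d_1,\dots,d_{t-1}$, possibly at random, so that $\mathbf u\in\mathcal U$ almost surely. We compare
$$Z^\star_{\rm SP}:=\inf_{\mathbf u\in\mathcal U}\mathbb E\,C(\mathbf u,\mathbf d),\qquad Z^\star_{\rm SC}:=\inf_{\text{policies}}\mathbb E\,C(\mathbf u,\mathbf d).$$
Clearly $Z^\star_{\rm SC}\le Z^\star_{\rm SP}$.

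Our examples use two-point errors, whereas [1] assumes a density. Adding i.i.d. noise uniform on $[-\delta,\delta]$ changes each cost by at most $\delta\sum_jq_j$, and for small $\delta$ our policies can still identify the two-point variables. All our lower bounds on worst-case ratios therefore hold for errors with densities as well.

## III. Repeated Billing Cycles

In this section the errors are i.i.d. copies of $\epsilon$. The horizon $T=mn$ is divided into $m$ consecutive cycles of $n\ge2$ periods, each billed at rate $1$. The storage is *adequate* in the sense of [1, Definition 1]: some $\mathbf u^0\in\mathcal U$ makes $\widehat d_t+u^0_t$ equal to a constant $\mu$. If the forecast is constant, any storage is adequate, with $\mathbf u^0=\mathbf 0$.

Put $X=\mu+\epsilon$, $X_t=\mu+\epsilon_t$ and $e_t=u_t-u_t^0$. The metered load is $X_t+e_t$, and feasibility implies $\sum_te_t=0$.

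### A. A Newsvendor Decomposition

Among schedules, flattening remains optimal.

**Lemma 1.** $Z^\star_{\rm SP}=m\,\mathbb E\max_{t\le n}X_t^+$.

*Proof.* The expected cost is a convex function of $\mathbf e\in\mathbb R^T$. It is invariant under permutations of the cycles and of the periods within a cycle. These permutations act transitively on $\mathcal T$, so averaging a feasible $\mathbf e$ over them gives $\mathbf 0$ without increasing the cost. □

To study policies, we put a price $\lambda\in[0,1/n]$ on energy. Fix a cycle and number its periods $1,\dots,n$. Define
$$z_0=0,\qquad z_t=z_{t-1}\vee(X_t+e_t),\qquad y_t=z_{t-1}-e_t,\qquad c_t=1-(n-t)\lambda .$$
The cycle's charge is $z_n$, and $y_t$ is the margin that the controller leaves below the current peak.

**Lemma 2.** *For every policy and every cycle,*
$$\mathbb E\Big[z_n-\lambda\sum_{t=1}^ne_t\Big]\ \ge\ \Phi(\lambda):=\sum_{t=1}^n\inf_{y\in\mathbb R}\big\{\lambda y+c_t\,\mathbb E(X-y)^+\big\}. \tag{3}$$
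*Equality holds if and only if each $y_t$ almost surely attains the corresponding infimum. Consequently $Z^\star_{\rm SC}\ge m\Phi(\lambda)$.*

*Proof.* We have $z_t-z_{t-1}=(X_t-y_t)^+$, and hence $\sum_tz_{t-1}=\sum_t(n-t)(X_t-y_t)^+$. Substituting $e_t=z_{t-1}-y_t$ gives
$$z_n-\lambda\sum_te_t=\sum_t\big[\lambda y_t+c_t(X_t-y_t)^+\big].$$
Since $y_t$ is independent of $X_t$, this proves (3) and the equality condition. When we sum over all cycles, the terms $\lambda e_t$ add up to zero. □

### B. Suboptimality of Non-Adaptive Control

Define
$$\alpha_t:=\min_y\{y+t\,\mathbb E(\epsilon-y)^+\},\qquad \bar\alpha_n:=\frac1n\sum_{t=1}^n\alpha_t,\qquad \alpha_{\max}:=\mathbb E\max_{t\le n}\epsilon_t,$$
with the first minimum read as an infimum when $t=1$. Thus $\alpha_t$ is the conditional value at risk of the upper $1/t$ tail of the error [12]. The minimizers are the quantiles $y$ satisfying
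$$\mathbb P(\epsilon>y)\le 1/t\le\mathbb P(\epsilon\ge y). \tag{4}$$
For $t\ge2$ let $\theta_t$ be one of them. At $\lambda=1/n$ we have $c_t=t/n$, so $\Phi(1/n)=\mu+\bar\alpha_n$.

Let $\Delta$ be the least distance of the state of charge from $\{0,B\}$ under $\mathbf u^0$.

**Theorem 1** (Optimal Control over Billing Cycles)**.** *In the setting of this section, suppose that $|\epsilon|\le\sigma$, $\mu\ge mn\sigma$ and $\Delta\ge mn^2\sigma$. Then*
$$Z^\star_{\rm SP}=m\mu+m\,\alpha_{\max},\qquad Z^\star_{\rm SC}=m\mu+(m-1)\bar\alpha_n+\alpha_{\max}. \tag{5}$$
*An optimal policy uses*
$$e_1=0,\qquad e_t=z_{t-1}-\mu-\theta_t\quad(2\le t\le n) \tag{6}$$
*in every cycle but the last, and spreads the accumulated imbalance evenly over the last cycle.*

*Proof.* The first formula follows from Lemma 1.

For the lower bound on $Z^\star_{\rm SC}$, consider the last cycle. The sum $S=\sum_te_t$ over this cycle is determined before it begins. Let $I_t$ be $1/k$ if $\epsilon_t$ is one of $k$ maximal errors in the cycle, and $0$ otherwise. Exchanging $\epsilon_t$ with $\epsilon_n$ preserves the joint law and leaves $e_t$ unchanged, so $\mathbb E[I_te_t]=\mathbb E[I_ne_t]$. Therefore
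$$\mathbb Ez_n\ge\mathbb E\sum_tI_t(X_t+e_t)=\mu+\alpha_{\max}+\mathbb E[I_nS]=\mu+\alpha_{\max}+\mathbb ES/n .$$
Adding (3) with $\lambda=1/n$ for the other $m-1$ cycles gives the lower bound.

Under (6) we have $y_1=0\le X$ and $y_t=\mu+\theta_t$ for $t\ge2$, so (3) is an equality. Moreover $|z_1-\mu|\le\sigma$, $|\theta_t|\le\sigma$, and each later increment of $z_t$ is at most $2\sigma$. Hence $|e_t|\le2\sigma(t-1)$ and $|S|\le(m-1)n(n-1)\sigma$. The assumption on $\Delta$ makes the policy feasible. The assumption on $\mu$ makes all loads in the last cycle nonnegative, so that cycle's bound is also an equality. □

For $m=1$ the two values in (5) agree, as in [1]. For $m\ge2$, the large storage and base load are needed only for the exact formula. A strict saving requires much less.

**Corollary 1.** *In the setting of this section, let $m\ge2$, $n\ge3$ and $\Delta>0$. If $\epsilon$ is not constant and $|\epsilon|\le\sigma<\mu$, then $Z^\star_{\rm SC}<Z^\star_{\rm SP}$.*

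*Proof.* Applying (3) to $\mathbf e=\mathbf 0$ gives $\alpha_{\max}\ge\bar\alpha_n$. Equality would require that, almost surely, $\epsilon_1$ satisfies (4) for $t=2$ and $\epsilon_1\vee\epsilon_2$ satisfies (4) for $t=3$. Let $x_0$ be the least point of the support of $\epsilon$. The second requirement gives $\mathbb P(\epsilon>x_0)\le1/3$, by right continuity. The first then fails whenever $\epsilon_1>x_0$, which has positive probability. Thus $\bar\alpha_n<\alpha_{\max}$.

Let $\widetilde Z$ be the expected cost with the positive parts in (2) removed. It is convex in the process $\mathbf e$. Let $\mathbf e$ be the bounded, possibly infeasible process described in Theorem 1. The calculation there gives
$$\widetilde Z(\mathbf e)=m\mu+(m-1)\bar\alpha_n+\alpha_{\max}<\widetilde Z(\mathbf 0)=Z^\star_{\rm SP}.$$
For small $\eta>0$, the process $\eta\mathbf e$ is feasible and keeps all loads positive. Its cost is $\widetilde Z(\eta\mathbf e)<Z^\star_{\rm SP}$. □

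The impossibility result for i.i.d. demand [1, Lemma 4] thus fails for two cycles, even with an arbitrarily small battery.

### C. The Worst-Case Ratio

We now allow any $\mu$, any integrable error and any adequate storage. Put
$$K=\frac{3n-1}2,\qquad g(\rho)=1-(1-\rho)^n .$$

**Lemma 3.** *Let $\rho\in[0,1]$, $g(\rho)\le P\le1$ and $\lambda=P/K$. Then*
$$\sum_{t=1}^n\min(\lambda,c_t\rho)\ge\frac nK\,g(\rho). \tag{7}$$
*If $P=g(\rho)$, then also $\lambda\le c_t\rho$ for all $t$.*

*Proof.* The case $\rho=0$ is immediate, so let $\rho>0$. The left side of (7) is concave in $P$, and it suffices to check the two endpoints.

*Case 1: $P=g(\rho)$.* Write $x=1-\rho$. Convexity of $i\mapsto x^i$ gives $x^i-x^n\le1-i/n$. Hence
$$\frac{g(\rho)}\rho+(n-1)g(\rho)=n+\sum_{i=1}^{n-1}(x^i-x^n)\le K .$$
This rearranges to $\lambda\le c_1\rho$. Since $c_t\ge c_1$, every minimum in (7) equals $\lambda$, and (7) is an equality.

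*Case 2: $P=1$.* Here $c_t=k_t/K$ with $k_t=t+(n-1)/2$, and $k_t+k_{n+1-t}=2n$. It is enough to prove
$$\min(1,k_t\rho)+\min(1,k_{n+1-t}\rho)\ge2g(\rho).$$
The left side equals $2n\rho$, equals $2$, or is at least $1+k_1\rho$. The first two values are at least $2g(\rho)$. For the third we need $1-k_1\rho\le2(1-\rho)^n$. On $[0,1)$, the derivative of $(1-k_1\rho)/(1-\rho)^n$ has the sign of $\frac12-k_1\rho$. The maximum is therefore at $\rho=1/(n+1)$, where the value is $\frac12(1+1/n)^n<2$. The case $\rho=1$ follows by continuity. □

**Theorem 2** (Price of Non-Adaptivity, Billing Cycles)**.** *For any number of $n$-period cycles with a common rate, i.i.d. errors and adequate ideal storage,*
$$Z^\star_{\rm SP}\le\frac{3n-1}{2n}\,Z^\star_{\rm SC}.$$
*For each $n$, no smaller constant is valid for all such instances, even if the demands are positive and i.i.d.*

*Proof.* Let $G(x)=\mathbb P(X>x)$, $P=g(G(0))$ and $\lambda=P/K\le1/n$. The last statement of Lemma 3 gives $c_tG(x)\ge\lambda$ for all $x\le0$. For every real $y$ it follows that
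$$\lambda y+c_t\,\mathbb E(X-y)^+=\lambda y+c_t\int_y^\infty G(x)\,dx\ge\int_0^\infty\min\big(\lambda,c_tG(x)\big)\,dx .$$
For $x\ge0$ we have $g(G(x))\le P$, so (7) yields
$$\Phi(\lambda)\ge\frac nK\int_0^\infty g(G(x))\,dx=\frac nK\,\mathbb E\max_{t\le n}X_t^+ .$$
Lemmas 1 and 2 now give the upper bound.

For sharpness, let $d_t=d_0+\xi_t$, where the $\xi_t$ are i.i.d. Bernoulli$(\rho)$ and $d_0=(n-1)\rho/2$. Take $B=2mn^2$ and $b_1=mn^2$. Lemma 1 gives $Z^\star_{\rm SP}=m(d_0+g(\rho))$.

In every cycle but the last, use $u_t=z_{t-1}-d_0$. Then $z_t=z_{t-1}+\xi_t$, so the cycle's expected charge is $n\rho$. The energy stored during the cycle is $\sum_t(n-t)\xi_t-nd_0$, which has mean zero. These amounts are bounded and independent across cycles, so their total has expected absolute value $O(\sqrt m)$ for fixed $n$. Undo this total evenly in the last cycle, at an expected cost of $O(\sqrt m)$. The policy is feasible because $|u_t|\le n$ before the last cycle.

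Thus $Z^\star_{\rm SC}\le mn\rho+O(\sqrt m)$. Letting $m\to\infty$ and then $\rho\to0$ gives the ratio $\big(\frac{n-1}2+n\big)/n$. □

For i.i.d. demand, the supremum of the fraction of the demand charges that storage can save is therefore $(n-1)/(3n-1)$.

## IV. An Upper Bound for General Tariffs

In this section the errors are only independent, and $\mathcal U$ is any nonempty subset of $\mathbb R^T$. Since $u_t$ is the energy drawn at the meter by the device, this covers conversion losses, power limits and nonconvex operating constraints.

### A. A Potential Function

Fix $\kappa\in[\frac12,1]$. For $\mathbf w\in[1,\infty)^m$ define
$$v(\mathbf w):=\frac12\int_0^{2\kappa}\prod_{j=1}^m\min\Big(1,\frac{w_j}x\Big)^2dx .$$
This function is nondecreasing in each coordinate, and $v\le\kappa\le1$. Direct integration gives
$$v(\mathbf 1)=f_m(\kappa):=\frac12\Big(1+\frac{1-(2\kappa)^{1-2m}}{2m-1}\Big). \tag{8}$$
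In particular, $f_m(1)=1/\gamma_m$ and $f_1(\kappa)=1-1/(4\kappa)$.

**Lemma 4.** *Let $s_1,\dots,s_m\ge0$ have sum $s<1$, and put $w_j'=w_j\big(1+\frac{s_j}{1-s}\big)$. For every $p\in[s,1]$,*
$$\sum_jw_js_j+(p-s)\,v(\mathbf w)+(1-p)(1-s)\,v(\mathbf w')\ge v(\mathbf w). \tag{9}$$

*Proof.* With the $s_j$ fixed, the left side is affine in $p$. At $p=1$ the claim follows from $w_j\ge1\ge v$. It remains to treat $p=s$.

Let $\theta\in(0,1]$, and obtain $\widetilde{\mathbf w}$ from $\mathbf w$ by replacing one coordinate $w_j$ with $w_j/\theta$. The other factors in the integrand are at most one, and $\int_0^\infty\min(\theta,w/x)^2dx=2\theta w$. Hence
$$v(\mathbf w)-\theta^2v(\widetilde{\mathbf w})\le\frac12\int_0^\infty\Big[\min\Big(1,\frac{w_j}x\Big)^2-\min\Big(\theta,\frac{w_j}x\Big)^2\Big]dx=(1-\theta)w_j .$$
Put $r_j=1-s_1-\dots-s_j$, with $r_0=1$. Apply this inequality to the coordinates in turn, using $\theta=r_j/r_{j-1}$ at step $j$. The resulting vectors $\mathbf w^{(0)}=\mathbf w,\dots,\mathbf w^{(m)}$ satisfy
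$$r_{j-1}^2v(\mathbf w^{(j-1)})-r_j^2v(\mathbf w^{(j)})\le r_{j-1}w_js_j\le w_js_j .$$
Also $w_j^{(m)}=w_j(1+s_j/r_j)\le w_j'$. Summing over $j$ and using monotonicity of $v$ proves (9) at $p=s$. □

### B. Decision Trees

Consider a finite rooted binary tree. Each internal node carries a probability $p$, a vector $\mathbf a\in\mathbb R_+^m$, and two children called *hit* and *miss*. Each leaf $\ell$ carries a number $c_\ell\ge0$.

Walk down from the root, moving from each node to its hit child with that node's probability $p$. Let $\mathbf M$ be the componentwise maximum of the vectors of the nodes at which a hit occurred, and let $L$ be the leaf reached. An empty maximum is $\mathbf 0$. The *value* of the tree is
$$A:=\mathbb E[\mathbf 1^\top\mathbf M+\kappa c_L].$$

For a fixed leaf $\ell$, select each internal node on the path to $\ell$ independently with its probability $p$, whichever way the path turns there. Let $\mathbf M^\ell$ be the componentwise maximum of the selected vectors. In the application, $\mathbf M$ will be the charges of a policy and $\mathbf M^\ell$ those of one schedule that the policy may produce.

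The induction needs a family of distorted costs. For $w\ge1$, $r>0$ and $x\ge0$, set
$$\varphi_{w,r}(x):=\max\{x/w,\ x-(w-1)r\}.$$
This function is convex, increasing and $1$-Lipschitz in $x$, and nonincreasing in $r$. Its two pieces meet at the point $(wr,r)$.

**Lemma 5.** *Let $r>0$ and $\mathbf w\in[1,\infty)^m$. If*
$$c_\ell+\sum_j\mathbb E\,\varphi_{w_j,r}(M_j^\ell)\ge r\quad\text{for every leaf }\ell, \tag{10}$$
*then $A\ge r\,v(\mathbf w)$.*

*Proof.* We use induction on the height. If the root is a leaf, then $A\ge\kappa r\ge rv(\mathbf w)$. Otherwise rescale so that $r=1$, and write $\varphi_j=\varphi_{w_j,1}$. Let the root carry $(p,\mathbf a)$, and put
$$y_j=\frac{a_j/w_j}{1\vee\sum_i a_i/w_i},\qquad y=\sum_jy_j\le1,\qquad\widetilde a_j=w_jy_j\le a_j,\qquad\delta=\sum_j(a_j-\widetilde a_j).$$
For a given leaf $\ell$, let $\mathbf N$ be defined like $\mathbf M^\ell$, but with the root omitted.

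*The hit branch.* We claim that the value conditional on a hit is at least
$$\mathbf 1^\top\mathbf a+(1-y)v(\mathbf w). \tag{11}$$
This is clear if $y=1$. If $y<1$, then $\mathbf a=\widetilde{\mathbf a}$. Replace every vector $\mathbf a'$ in the hit subtree by $(\mathbf a'-\mathbf a)^+$. The conditional value is $\mathbf 1^\top\mathbf a$ plus the value of this modified subtree.

For each of its leaves we have $\mathbf M^\ell\le\mathbf a+(\mathbf N-\mathbf a)^+$. Furthermore,
$$\varphi_j(a_j+x)=y_j+\varphi_{w_j,1-y_j}(x)\le y_j+\varphi_{w_j,1-y}(x).$$
The modified subtree therefore satisfies (10) with parameters $(\mathbf w,1-y)$, and (11) follows by induction.

If $p=1$, then (11) gives $A\ge y+(1-y)v(\mathbf w)\ge v(\mathbf w)$. Assume from now on that $p<1$.

*The miss branch.* Put $s_j=py_j$, $s=py$ and $r'=1-s$, and define $\mathbf w'$ as in Lemma 4. Consider
$$\psi_j(x):=(1-p)\varphi_j(x)+p\,\varphi_j(x\vee\widetilde a_j)-s_j .$$
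This function is convex and $1$-Lipschitz, and $\psi_j(0)=0$. Let $h=w_j'r'=w_j\big(1-p(y-y_j)\big)$. Since $y\le1$, we have $\widetilde a_j\le h\le w_j$, and so
$$\psi_j(h)=h/w_j-s_j=r'.$$
Convexity on $[0,h]$ and the Lipschitz bound on $[h,\infty)$ now give $\psi_j\le\varphi_{w_j',r'}$. For every leaf of the miss subtree,
$$\begin{aligned}\mathbb E\varphi_j(M_j^\ell)&=(1-p)\,\mathbb E\varphi_j(N_j)+p\,\mathbb E\varphi_j(N_j\vee a_j)\\&\le p(a_j-\widetilde a_j)+s_j+\mathbb E\varphi_{w_j',r'}(N_j).\end{aligned}$$
After we add $p\delta$ to each of its leaf numbers, the miss subtree thus satisfies (10) with parameters $(\mathbf w',r')$. By induction and $\kappa\le1$, its original value is at least
$$(1-s)v(\mathbf w')-p\delta . \tag{12}$$

*Combining the branches.* Average (11) and (12) with weights $p$ and $1-p$. Since $p\,\mathbf 1^\top\mathbf a=\sum_jw_js_j+p\delta$, the terms in $\delta$ contribute $p^2\delta\ge0$. What remains is the left side of (9). Lemma 4 gives $A\ge v(\mathbf w)$. □

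Because $\varphi_{1,r}(x)=x$, taking $\mathbf w=\mathbf 1$ yields
$$A\ge f_m(\kappa)\,\min_\ell\big\{c_\ell+\mathbb E\,\mathbf 1^\top\mathbf M^\ell\big\}. \tag{13}$$

### C. Near-Optimality of Non-Adaptive Control

**Theorem 3** (Price of Non-Adaptivity, Independent Errors)**.** *Let the errors be independent and integrable, and let $\mathcal U$ be any nonempty set of schedules.*

*(a) For any $m$ windows and rates, $Z^\star_{\rm SP}\le\gamma_mZ^\star_{\rm SC}$.*

*(b) If the windows are consecutive, $Z^\star_{\rm SP}\le\frac{2m+2}{m+2}Z^\star_{\rm SC}$.*

*Proof.* Suppose first that every demand has finite support. It suffices to consider deterministic policies, since we may condition on any internal randomness.

Let $d_t$ take the values $x_1<\dots<x_k$ with positive probabilities. Toss independent coins with hit probabilities $p_i=\mathbb P(d_t=x_i\mid d_t\le x_i)$. Take the largest $x_i$ whose coin hits, or $x_1$ in the null event that none does. This variable has the law of $d_t$.

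Tossing these coins period by period turns a policy into a tree. The node for coin $i$ of period $t$ carries $p_i$ and the vector
$$a_j=q_j(x_i+u_t)^+\,\mathbb I\{t\in W_j\},$$
where $u_t$ is determined by the coins of earlier periods. Each leaf determines a demand sequence of positive probability, and hence a schedule $\mathbf u^\ell\in\mathcal U$.

For (a), take $c_\ell=0$ and $\kappa=1$. Then $A$ is the expected cost of the policy, while
$$\mathbb E\,\mathbf 1^\top\mathbf M^\ell=\mathbb E\,C(\mathbf u^\ell,\mathbf d)\ge Z^\star_{\rm SP}.$$
The claim follows from (13) and (8).

For (b), put $\kappa_m=\frac{m+2}{2m+2}$, so that $f_1(\kappa_{m-1})=\kappa_m$. We use induction on $m$, with part (a) supplying the case $m=1$. Build the tree for the single window $W_1$, stopping after its last period. At each leaf $\ell$, the feasible continuations and the windows $W_2,\dots,W_m$ form a problem of the same kind. Let $c_\ell$ be its optimal cost over schedules.

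By induction, the policy's conditional expected cost in these remaining windows is at least $\kappa_{m-1}c_\ell$. Its total expected cost is thus at least the value of the tree with $\kappa=\kappa_{m-1}$. For every leaf, $c_\ell+\mathbb EM^\ell\ge Z^\star_{\rm SP}$. Inequality (13) with one coordinate completes the induction.

For general laws, choose a finitely valued function $\widetilde d_t$ of $d_t$ with $\mathbb E|d_t-\widetilde d_t|\le\delta$. The variable $d_t$ can be simulated from $\widetilde d_t$ and independent randomness, so every policy for $\mathbf d$ is a randomized policy for $\widetilde{\mathbf d}$. The expected cost of any policy or schedule changes by at most $T\delta\sum_jq_j$. Apply the finite case and let $\delta\to0$. □

## V. Worst-Case Examples

The examples below use the ideal storage (1). To bound the cost of all schedules at once, we select at most one random period from each window and use the load in that period as a lower bound on the window's peak.

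### A. Independent Errors

Let $T=mN+1$. Partition $\{1,\dots,T-1\}$ into $m$ windows of $N$ periods each. In each window, call an initial segment of fewer than $N$ periods *risky*, and call the remaining periods *quiet*. Add period $T$ to $W_m$, and set all rates to $1$.

For $t<T$, let $R_t$ count the periods of the window of $t$ that lie in $\{t,\dots,T-1\}$. Set $p_t=1/R_t$ for risky $t$, $p_t=0$ for quiet $t$, and $p_T=1/(N+1)$. Define
$$r_t=\prod_{\tau<t}(1-p_\tau),\qquad h_t=Nr_tp_t\quad(t<T),\qquad h_T=Nr_T .$$
These definitions telescope to
$$\sum_{\tau\ge t}h_\tau=Nr_t . \tag{14}$$
Let $d_t=h_t\xi_t$, with independent $\xi_t\sim\text{Bernoulli}(p_t)$. Take $B=2N$ and $b_1=N$.

**Lemma 6.** *In this instance,*
$$Z^\star_{\rm SP}\ge\frac N{N+1},\qquad Z^\star_{\rm SC}\le\frac1N\sum_{t<T}h_t^2+r_T^2 .$$

*Proof.* If $\xi_T=1$, select only period $T$. Otherwise select in each window the first risky period with $\xi_t=1$, or a uniformly random quiet period if there is none.

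Given $\xi_T=0$, the hit probabilities $1/N,1/(N-1),\dots$ make the selection uniform on the $N$ periods of each window. Every period of $\mathcal T$ is therefore selected with probability $1/(N+1)$, and a selected period has $d_t=h_t$. By (14) and $\sum_tu_t=0$, every schedule costs at least
$$\frac1{N+1}\sum_t(h_t+u_t)=\frac N{N+1}.$$

For the policy, stay idle up to and including the first $t<T$ with $\xi_t=1$, say $t\in W_j$. Afterwards use
$$u_\tau=h_t\,\mathbb I\{\tau\in W_j,\ \tau<T\}-h_\tau .$$
The first terms sum to $h_t(R_t-1)=Nr_{t+1}$. By (14), so do the subtracted terms. Both sums are at most $N$, so the policy is feasible.

No load in $W_j$ exceeds $h_t$, and no load in another window is positive. The cost is thus $h_t$, and this case has probability $r_tp_t=h_t/N$. With the remaining probability $r_T$, the policy stays idle throughout and has conditional expected cost $h_T/(N+1)\le r_T$. □

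**Theorem 4** (Sharpness)**.** *For every $m$, neither constant in Theorem 3 can be reduced. This holds even for ideal storage, disjoint windows, equal rates and independent nonnegative demands taking at most two values.*

*Proof.* For (a), take $N$ even, assign the periods to the windows cyclically, and make the first half of each window risky. Then $r_T=2^{-m}$. For risky $t$ we have $r_t\le(R_t/N)^m$, and so $h_t\le(R_t/N)^{m-1}$. Lemma 6 gives
$$Z^\star_{\rm SC}\le\frac mN\sum_{R=N/2+1}^N\Big(\frac RN\Big)^{2m-2}+4^{-m}\ \longrightarrow\ m\int_{1/2}^1x^{2m-2}dx+4^{-m}=\frac1{\gamma_m}$$
as $N\to\infty$.

For (b), take consecutive windows and let $N$ be a multiple of $(m+1)!$. Make the first $N/(m+2-j)$ periods of window $j$ risky. For risky $t\in W_j$,
$$r_t=\frac{m+2-j}{m+1}\cdot\frac{R_t}N,\qquad h_t=\frac{m+2-j}{m+1},$$
and $r_T=1/(m+1)$. Hence
$$Z^\star_{\rm SC}\le\frac{1+\sum_{j=1}^m(m+2-j)}{(m+1)^2}=\frac{m+2}{2m+2}.$$
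In both cases $Z^\star_{\rm SP}\ge N/(N+1)\to1$. □

### B. Identically Distributed Errors

The preceding examples use error laws that vary with time. The next one satisfies the error and storage assumptions of [1], so the loss is caused by the tariff.

**Theorem 5** (Lower Bound for I.I.D. Errors)**.** *For every $m$ and $\eta>0$, there is an instance with $m$ disjoint windows, i.i.d. errors and ideal storage of unit capacity such that*
$$Z^\star_{\rm SP}\ge\Big(\frac{2m}{m+1}-\eta\Big)Z^\star_{\rm SC}>0 ,$$
*provided $\eta<1$. The instance may have unequal rates and negative net demands.*

*Proof.* Let the $\xi_t$ be i.i.d. Bernoulli$(\rho)$. Take $B=1$, $b_1=0$ and $q_j=(m-j+1)/m$.

The horizon has $m$ phases. Phase $k$ consists of $n_k$ rounds, and each round has one period from each of $W_1,\dots,W_k$, in that order. In phase $k$, set $d_t=\xi_t$ on $W_k$ and $d_t=\xi_t-1$ on the other windows. The errors $\xi_t-\rho$ are i.i.d. Choose
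$$n_k=\Big\lceil\rho^{-1}\ln\frac{m-k+1}{m-k}\Big\rceil\quad(k<m),\qquad n_m=\lceil\rho^{-2}\rceil .$$
As $\rho\to0$, we have $n_k\to\infty$ and
$$p_k:=1-(1-\rho)^{n_k}\longrightarrow\frac1{m-k+1}.$$

Consider the following policy. Stay idle until the end of the first phase $j$ in which some period of $W_j$ has $\xi_t=1$. In each round of each later phase $k$, charge one unit in the period of $W_j$ and discharge it in the period of $W_k$. Window $j$ then has peak $1$, and no other window has a positive load. The index $j$ occurs with probability $p_j\prod_{l<j}(1-p_l)\to1/m$. If there is no such index, the cost is zero. Therefore
$$Z^\star_{\rm SC}\le\frac1m\sum_jq_j+o(1)=\frac{m+1}{2m}+o(1).$$

Now fix a schedule, and let $\bar u_{jk}$ be its average action on $W_j$ during phase $k\ge j$. The storage constraints give $|\bar u_{jk}|\le1$ and $\sum_{j\le k}\bar u_{jk}\ge-1/n_k$.

In each window, find the first phase in which that window has a period with $\xi_t=1$, if there is one. Select one such period from that phase uniformly at random. By symmetry within the phase,
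$$\mathbb E\,C(\mathbf u,\mathbf d)\ge\sum_{j\le k}\omega_{jk}\big(\mathbb I\{j=k\}+\bar u_{jk}\big),\qquad\omega_{jk}:=q_jp_k\prod_{l=j}^{k-1}(1-p_l).$$
Every $\omega_{jk}$ tends to $1/m$. Uniformly over schedules, the right side is thus at least
$$1-\frac1m\sum_k\frac1{n_k}-o(1)=1-o(1).$$
Finally, $Z^\star_{\rm SC}\ge Z^\star_{\rm SP}/\gamma_m>0$ by Theorem 3. Taking $\rho$ small proves the claim. □

Since
$$\frac{2m}{m+1}=2-\frac2{m+1},\qquad \gamma_m=2-\frac{1-2\cdot4^{-m}}{m-4^{-m}},$$
the worst-case ratio for i.i.d. errors is $2-\Theta(1/m)$.

## VI. Conclusion

The optimality of offline schedules established in [1] does not extend to a second demand charge, but under independent errors the loss stays bounded. We determined its worst-case value exactly for arbitrary windows, for consecutive windows, and for equal billing cycles with i.i.d. errors and adequate storage. The extremal examples use long horizons and rare spikes, and they are not meant to predict typical savings.

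Two constants remain undetermined for i.i.d. errors. For $m\ge2$ arbitrary windows, we have placed the ratio only between $2m/(m+1)$ and $\gamma_m$. For billing cycles with storage that cannot necessarily flatten the forecast, the supremum over the number and length of the cycles lies between $3/2$ and $2$.

## References

[1] J. Yu, J. Qin, and R. Rajagopal, "On certainty equivalence of demand charge reduction using storage," in *Proc. American Control Conference*, 2017.

[2] J. Jin and Y. Xu, "Optimal storage operation under demand charge," *IEEE Transactions on Power Systems*, vol. 32, no. 1, 2017.

[3] M. Jones and M. M. Peet, "Extensions of the dynamic programming framework: Battery scheduling, demand charges, and renewable integration," arXiv:1812.00792.

[4] R. Yang, G. Shen, A. S. Alahmed, and C. Fan, "Joint scheduling of DER under demand charges: Structure and approximation," arXiv:2506.21510.

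[5] Y. Mo, Q. Lin, M. Chen, and S.-Z. J. Qin, "Optimal online peak minimization using energy storage," arXiv:2103.00005.

[6] B. Flamm, G. Ramos, A. Eichler, and J. Lygeros, "Multiperiod stochastic peak shaving using storage," arXiv:2007.02928.

[7] B. C. Dean, M. X. Goemans, and J. Vondrák, "Approximating the stochastic knapsack problem: The benefit of adaptivity," *Mathematics of Operations Research*, vol. 33, no. 4, 2008.

[8] A. Gupta, V. Nagarajan, and S. Singla, "Adaptivity gaps for stochastic probing: Submodular and XOS functions," arXiv:1608.00673.

[9] D. Bradac, S. Singla, and G. Zuzic, "(Near) optimal adaptivity gaps for stochastic multi-value probing," arXiv:1902.01461.

[10] A. Osękowski, *Sharp Martingale and Semimartingale Inequalities*. Birkhäuser, 2012.

[11] S. Kwapień and W. A. Woyczyński, *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, 1992.

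[12] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, no. 3, 2000.
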